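\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,microtype}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Class}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{A Short Proof that Stochastic Gradient Descent Ascent is\\ Suboptimal for Nonconvex-P{\L} Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
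How much machinery does the tight lower bound for two-timescale stochastic gradient descent ascent (SGDA) need? \citet{ha} proved that SGDA, with any fixed timescale ratio and any non-increasing step sizes, needs $\Omega(\kappa^2\ell\Delta\eps^{-2}+\kappa^4\ell\Delta\sigma^2\eps^{-4})$ iterations on nonconvex-P{\L} games. We give a short, elementary proof of the full theorem. The stochastic term comes from a game in four variables in which noise holds the outer iterate exactly still, and its analysis is one application of Pythagoras' theorem. Small ratios are excluded by a self-sustained oscillator, controlled by one explicit quadratic form in three variables. A single lemma gives smoothness and the P{\L} inequality for both games. All our instances have at most eight variables, whatever the horizon, and the bound at a fixed ratio $\rho\gg\kappa^2$ is stronger than the known one.
\end{abstract}

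\section{Introduction}
\label{sec:intro}

In a nonconvex-P{\L} (NC-P{\L}) game $\min_x\max_y f(x,y)$, the inner problem satisfies a Polyak--{\L}ojasiewicz inequality, and the goal is a point where $\Phi(x)=\max_yf(x,y)$ has gradient norm at most $\eps$. The basic method is two-timescale SGDA, whose ascent steps are $\rho$ times its descent steps. With smoothness $\ell$, condition number $\kappa$, initial gap $\Delta$ and noise variance $\sigma^2$, it needs $O(\kappa^2\ell\Delta\eps^{-2}+\kappa^4\ell\Delta\sigma^2\eps^{-4})$ iterations \citep{yang}. \citet{ha} showed that no fixed ratio and no non-increasing schedule improves this rate. That result separates SGDA from Smoothed-AGDA \citep{yang}.

The proof in \citet{ha} takes eleven lemmas. For large ratios, it gives every iteration its own block of coordinates and estimates how the error in each block forms and persists. For small ratios, it proves the stability of a periodic orbit in six dimensions, and then deforms the game by one local diffeomorphism for each large step. We ask:
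\begin{center}
\itshape Can the same bound be proved with a few explicit games that are easy to check by hand?
\end{center}

\paragraph{Contributions.}
We show that it can. Table~\ref{tab:compare} compares the two arguments.
\begin{enumerate}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\item \textbf{A short proof of the full theorem.} Our main tool is a \emph{gate}: a penalty that can exert any smooth bounded potential on one inner variable while a second inner variable stays away from its optimum. Gates preserve the P{\L} inequality, so it only remains to keep them open. Noise, rotation and large steps each do this.
\item \textbf{Fixed dimension and a sharper bound at each ratio.} We use at most eight variables, in place of $4T-3$ for horizon $T$. At ratio $\rho\ge\kappa^2$, our stochastic error term is larger than that of \citet[Theorem~5.1]{ha} by a factor $\sqrt\rho/\kappa$.
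\end{enumerate}
After related work and definitions in Sections~\ref{sec:related}--\ref{sec:setup}, Section~\ref{sec:main} states the theorem and introduces gates. Sections~\ref{sec:high}--\ref{sec:low} build the hard instances, and the appendices contain all proofs.

\section{Related work}
\label{sec:related}

\textbf{NC-P{\L} games.} \citet{nouiehed} analyzed multi-step descent ascent in this class. The SGDA upper bound above is due to \citet{yang} for alternating updates, and \citet{ha} proves it for simultaneous updates. \citet{pan} proved an $\Omega(\kappa\ell\Delta\eps^{-2})$ lower bound for all deterministic first-order methods.

\textbf{Two-timescale SGDA} can fail locally when $\rho=o(\kappa)$ \citep{li}, and \citet{cho} asked whether global convergence needs a ratio of order $\kappa^2$. \citet{mourrat} found periodic orbits of the continuous flow under P{\L} conditions, and suggested making a cycle attracting in order to treat discrete time. \citet{ha} built an attracting cycle and answered the question.

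\textbf{Lower bounds.} The proof of \citet{ha} is the only earlier proof of Theorem~\ref{thm:main} that we know, and we keep its outline. From it we take the split at $\rho\asymp\kappa^2$, the balance between a slow corridor and a noise term, and the form of the games, namely a bilinear coupling with a penalty that the inner player can cancel. The ideas of letting noise switch on an inner force, of using a rescaled circular orbit, and of holding the outer variable fixed during large steps also come from there. Two devices come from the SGD lower bounds of \citet[Theorems~1 and~2]{drori}: choosing the initial point by the intermediate value theorem, and adding noise orthogonal to the gradient. The nonlinear damping in our cycle is a planar form of the oscillator of \citet{rayleigh}. What is new here is the gate lemma and the three constructions built on it. No result of these papers is used in our proofs.

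\section{Problem setup}
\label{sec:setup}

We work in the model of \citet{ha}. An instance consists of a game $f:\R^{d_x}\times\R^{d_y}\to\R$, an initial point $(x_0,y_0)$ and an oracle $(G_x,G_y)$. The outer objective is $\Phi(x)=\max_yf(x,y)$.

\begin{assumption}[Smoothness]
\label{ass:smooth}
The game is differentiable. Between any two points $(x,y)$ and $(x',y')$, each of $\nabla_xf$ and $\nabla_yf$ changes by at most $\ell(\norm{x-x'}+\norm{y-y'})$.
\end{assumption}
\begin{assumption}[NC-P{\L}]
The inner maximum is attained for every $x$, and the P{\L} inequality $\frac12\norm{\nabla_yf(x,y)}^2\ge\mu(\Phi(x)-f(x,y))$ holds everywhere with constant $\mu=\ell/\kappa$.
\end{assumption}
\begin{assumption}[Initialization]
The outer gap $\Phi(x_0)-\inf\Phi$ is at most $\Delta$. The inner gap $\Phi(x_0)-f(x_0,y_0)$ is at most $c_{\rm init}\Delta$, for a fixed $c_{\rm init}\ge1$.
\end{assumption}
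\begin{assumption}[Oracle]
\label{ass:oracle}
The estimators $G_x(x,y;\xi)$ and $G_y(x,y;\xi)$ are measurable, and each call draws an independent $\xi$ from one fixed distribution. At every point they have means $\nabla_xf$ and $\nabla_yf$, and each has variance at most $\sigma^2$.
\end{assumption}

\paragraph{Two-timescale SGDA.}
Given a ratio $\rho\ge1$ and steps $\eta_t\ge0$, the iterates are
\begin{equation}
x_{t+1}=x_t-\frac{\eta_t}{\rho}G_x(x_t,y_t;\xi^x_t),\qquad
y_{t+1}=y_t+\eta_tG_y(x_t',y_t;\xi^y_t).
\label{eq:sgda}
\end{equation}
Here $x_t'=x_t$ in the simultaneous order $\mathsf o=\mathrm{Sim}$, and $x_t'=x_{t+1}$ in the alternating order $\mathsf o=\mathrm{Alt}$. Every statement below holds for both orders.

\paragraph{Minimax complexity.}
Write $\Class(\ell,\kappa,\Delta,\sigma)$ for the finite-dimensional instances satisfying Assumptions~\ref{ass:smooth}--\ref{ass:oracle}, and set
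\[
\mathcal R_{T,\mathsf o}(\rho)=\inf_{\eta_0\ge\dots\ge\eta_{T-2}\ge0}\ \sup_{\Class(\ell,\kappa,\Delta,\sigma)}\ \frac1T\sum_{t=0}^{T-1}\E\norm{\nabla\Phi(x_t)}^2,
\qquad
\mathcal R^\star_{T,\mathsf o}=\inf_{\rho\ge1}\mathcal R_{T,\mathsf o}(\rho).
\]
Thus the instance may depend on the ratio and the schedule. We append an unused step $\eta_{T-1}=0$, so that $T=1$ needs no special treatment.

\paragraph{Normalization.}
Let $A,s>0$. The game $Af(x/s,y/s)$, with oracle $(A/s)G(x/s,y/s;\xi)$ and initial point $s(x_0,y_0)$, lies in $\Class(A\ell/s^2,\kappa,A\Delta,A\sigma/s)$. With steps $s^2\eta_t/A$, its iterates are $s(x_t,y_t)$. This change multiplies each of $\norm{\nabla\Phi(x_t)}^2$, $\ell\Delta$ and $\sigma^2$ by $A^2/s^2$. Our theorems are invariant under it, so it suffices to prove them for one pair $(\ell,\Delta)$. In all lemmas and proofs we take
\begin{equation}
\ell=\Delta=\Lambda,
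\label{eq:normalization}
\end{equation}
where $\Lambda$ is a large absolute constant, fixed in \eqref{eq:constants}.

\begin{table}[t]
\caption{\textbf{Two proofs of Theorem~\ref{thm:main}.} Each row is a task that both proofs carry out.}
\label{tab:compare}
\smallskip
\centering\small
\begin{tabularx}{\textwidth}{@{}lYY@{}}
\toprule
Task & \citet{ha} & This paper\\
\midrule
Smoothness and P{\L} & Checked for each construction & Checked once (Lemma~\ref{lem:gate})\\
\addlinespace
Small steps & Piecewise quadratic corridor fitted to the schedule & A cosine (Lemma~\ref{lem:corridor})\\
\addlinespace
Noise & $T-1$ blocks, a response estimate, and a count of iterates in each time window & Four variables and a constant outer iterate (Lemma~\ref{lem:freeze})\\
\addlinespace
Unstable steps & A separate game and a two-step induction & The same game and the same lemma\\
\addlinespace
Cycle & Rotating frame, $6\times6$ Jacobian, Routh--Hurwitz test, tubular coordinates & One quadratic form in three inner products (Lemma~\ref{lem:cycle})\\
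\addlinespace
Reaching the cycle & One local diffeomorphism for each large step & One scalar recursion, used twice (Lemma~\ref{lem:timer})\\
\bottomrule
\end{tabularx}
\end{table}

\section{Main results}
\label{sec:main}

We prove Theorem~4.1 of \citet{ha}, with an added bound on the dimension.

\begin{theorem}[Lower bound for two-timescale SGDA]
\label{thm:main}
There are absolute constants $c>0$ and $\kappa_0\ge2$ such that, for all $\kappa\ge\kappa_0$, $\ell,\Delta>0$, $\sigma\ge0$ and integers $T\ge1$,
\begin{equation}
\mathcal R^\star_{T,\mathrm{Sim}},\ \mathcal R^\star_{T,\mathrm{Alt}}
\ \ge\ c\min\left\{\ell\Delta,\ \max\left\{\frac{\kappa^2\ell\Delta}{T},\ \sqrt{\frac{\kappa^4\ell\Delta\sigma^2}{T}}\right\}\right\}.
\label{eq:main}
\end{equation}
The bound already holds on instances with $d_x\le2$ and $d_y\le6$.
\end{theorem}

For $\eps^2<c\ell\Delta$, solving \eqref{eq:main} for $T$ gives the iteration bound in the abstract. Appendix~\ref{app:main} deduces the theorem from Theorems~\ref{thm:high} and~\ref{thm:low}. Both rest on the following construction.

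\paragraph{Gated games.}
Fix a smooth nondecreasing $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. A \emph{gate} is a function of two inner vectors $a,b$ of the form
\begin{equation}
q(a,b)=\frac L2d^2+\psi(a)\chi(d),\qquad d=\max\{\norm{b-\gamma a}-D,\,0\}.
\label{eq:gate}
\end{equation}
Here $L>0$, $D\ge0$, $\gamma\in\{0,1\}$, and $\psi\ge0$ is smooth. If $\gamma=0$, then $a$ and $b$ may have different dimensions. The gate has \emph{size} $M\ge1$ if $L$, $1/L$, $\psi$, $\norm{\nabla\psi}$ and $\norm{\nabla^2\psi}$ are all bounded by $M$. The size places no restriction on $D$.

We call the gate \emph{open} when $d\ge\frac12$. It then has the same gradient as $Ld^2/2+\psi(a)$, so $a$ feels the potential $\psi$. We call it \emph{closed} when $d=0$. Its value and gradient then vanish. The inner player can always close a gate by moving $b$, and both terms of \eqref{eq:gate} push $b$ in that same direction. This is why the P{\L} inequality holds for every choice of $\psi$.

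\begin{lemma}[Gated games are NC-P{\L}]
\label{lem:gate}
For each $M\ge1$ there is $C(M)\ge1$ with the following property. Let $q_1,\dots,q_k$ be gates of size $M$, where $k\le3$, and let $0<\lambda\le1$. Then the game
\[
g(x,y)=\ip xa-\frac\lambda2\norm a^2-\sum_{i=1}^kq_i(a,b_i),\qquad y=(a,b_1,\dots,b_k),
\]
has a $C(M)$-Lipschitz gradient, attains its inner maximum, and satisfies the inner P{\L} inequality with constant $\lambda/C(M)$. Its outer objective and inner gap are
\begin{equation}
\Phi_g(x)=\frac{\norm x^2}{2\lambda},\qquad
\Phi_g(x)-g(x,y)=\frac{\norm{x-\lambda a}^2}{2\lambda}+\sum_{i=1}^kq_i(a,b_i).
\label{eq:gap}
\end{equation}
\end{lemma}

\section{The high-ratio lower bound}
\label{sec:high}

Our first bound is valid at every ratio. It reaches the order of \eqref{eq:main} once $\rho=\Omega(\kappa^2)$.

\begin{theorem}[High-ratio lower bound]
\label{thm:high}
There are absolute constants $c>0$ and $\kappa_0\ge2$ such that, for all $\kappa\ge\kappa_0$, $\ell,\Delta>0$, $\sigma\ge0$, $T\ge1$ and $\rho\ge1$,
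\[
\mathcal R_{T,\mathsf o}(\rho)\ge c\min\left\{\ell\Delta,\ \max\left\{\frac{\rho\ell\Delta}{T},\ \sqrt{\frac{\rho\kappa^2\ell\Delta\sigma^2}{T}}\right\}\right\}.
\]
The bound already holds on instances with $d_x=1$ and $d_y\le3$.
\end{theorem}

Fix a ratio and a non-increasing schedule, and consider the middle step
\[
\eta:=\eta_n,\qquad n:=\lfloor(T-1)/2\rfloor .
\]
Each of the ranges $0\le t\le n$ and $n\le t<T$ contains at least $T/2$ indices. If $\eta$ is small, we make the gradients large in the second range. If $\eta$ is large, we make them large in the first.

\subsection{The instance for small step sizes}

Take $f_{\rm corridor}(x,y)=\cos(\omega x)$ on $\R\times\R$. Whatever the first $n$ steps are, some initial point is carried by them to the steepest point of the cosine. If $\omega$ is small enough, the remaining steps are too short to leave the slope.

\begin{lemma}[Slow progress on $f_{\rm corridor}$]
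\label{lem:corridor}
Let $\Lambda\ge2$. Some instance in $\Class(\Lambda,\kappa,\Lambda,\sigma)$ with exact gradients satisfies
\[
|\Phi'(x_t)|^2\ge\frac14\min\Bigl\{1,\frac{\rho}{\eta T}\Bigr\}\qquad\text{for }n\le t<T,
\]
where $\rho/0=\infty$.
\end{lemma}

\subsection{The instance for large or noisy steps}

For $x,a\in\R$, $b\in\R^2$ and an amplitude $F>0$, define a rescaled game with one gate:
\begin{equation}
f_{\rm freeze}(x;a,b)=xa-\frac\lambda2a^2-\frac12\norm b^2-F^2\Bigl(1+\sin\frac aF\Bigr)\chi\Bigl(\frac{\norm b}F\Bigr).
\label{eq:freeze}
\end{equation}
While $\norm b\ge F$, the derivatives in $x$ and $a$ both vanish at $(x,a)=(F,0)$. These two coordinates therefore do not move. Yet the outer gradient there is $F/\lambda$, and Lemma~\ref{lem:gate} allows $\lambda\asymp1/\kappa$.

It remains to keep $b$ away from zero. We add noise of length $\sigma$ perpendicular to $b$. Then, whatever the sign of the noise,
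\begin{equation}
\norm{b_{t+1}}^2=(1-\eta_t)^2\norm{b_t}^2+\eta_t^2\sigma^2 .
\label{eq:pythagoras}
\end{equation}
So the gate stays open if $F^2\le\eta_t\sigma^2/2$. It also stays open, even without noise, if $\eta_t\ge2$.

\begin{lemma}[The outer iterate of $f_{\rm freeze}$ stands still]
\label{lem:freeze}
Let $\Lambda\ge\max\{2,C(2)\}$, and suppose $\lambda:=C(2)\Lambda/\kappa\le1$. Some instance in $\Class(\Lambda,\kappa,\Lambda,\sigma)$ satisfies, for every realization of the noise and all $0\le t\le n$,
\[
|\Phi'(x_t)|^2\ge
\begin{cases}
1,&\eta\ge2,\\
\min\{1,\ \eta\sigma^2/(2\lambda^2)\},&\eta<2.
\end{cases}
\]
\end{lemma}

The two lemmas give errors of order $\rho/(\eta T)$ and $\kappa^2\sigma^2\eta$. Their product does not depend on $\eta$, which yields the stochastic term of Theorem~\ref{thm:high}.

\section{Low-ratio lower bound}
\label{sec:low}

For $\rho=O(\kappa^2)$ we show that the method need not converge, even with exact gradients. We first work with ratio one and rescale at the end. In this section, GDA means \eqref{eq:sgda} with exact gradients and $\rho=1$. We write $u$ for its outer variable, $h_t$ for its steps, and $e_1,e_2$ for the standard basis of $\R^2$.

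\subsection{Rotation keeps a gate open}

Fix a smooth, compactly supported $\psi_0:\R^2\to[0,\infty)$ with $\psi_0(a)=\frac14(\norm a^2-1)^2$ for $\norm a\le2$. For $u,a,b\in\R^2$ and a small constant $\nu>0$, define the one-gate game
\begin{equation}
g_{\rm cycle}(u;a,b)=\ip ua-\frac\nu2\norm a^2-\frac\nu2\norm{b-a}^2-\psi_0(a)\chi(\norm{b-a}).
\label{eq:cycle}
\end{equation}
With the gate open and terms of order $\nu$ ignored, the GDA flow is the Rayleigh oscillator
\[
\dot u=-a,\qquad \dot a=u-(\norm a^2-1)a .
\]
In this flow, an orthonormal pair $(u,a)$ rotates forever. The variable $b$ follows $a$ only at the slow rate $\nu$. It therefore stays near the time average of $a$, which is zero, and the gate never closes.

\begin{lemma}[Small steps stay near the cycle]
\label{lem:cycle}
There is an absolute constant $\nu\in(0,\frac1{16}]$ such that GDA on $g_{\rm cycle}$, started at $(u,a,b)=(e_1,e_2,0)$ with any steps $h_t\in[0,\nu]$, satisfies $\norm{u_t}^2\ge\frac34$ for all $t$.
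\end{lemma}

\subsection{Waiting out the large steps}

Suppose the schedule begins with $m\ge1$ steps $h_0\ge\dots\ge h_{m-1}>\nu$. For $k\in\R^2$, define a \emph{timer} to be the following gate with a scalar variable $s$:
\begin{equation}
\tau_k(a,s)=\frac L2d^2+\bigl(1+\sin\ip ka\bigr)\chi(d),\qquad d=\max\{|s|-D,0\},\quad L=\frac3\nu,\quad D=\frac{Lh_0}2 .
\label{eq:timer}
\end{equation}
Large steps make $s$ jump back and forth over the flat interval $[-D,D]$. We can choose $s_0$ so that it lands in this interval at a prescribed time, and it then stays there. Until that time, the timer exerts the force $-k$ at $a=0$. We use two timers:
\begin{equation}
\tilde g_{\rm cycle}=g_{\rm cycle}(u;a,b)-\tau_k(a,s)-\tau_{k'}(a,s'),\qquad k'=\frac{e_2}{h_{m-1}},\quad k=e_1-k'.
\label{eq:modified}
\end{equation}
Together they cancel the force $u=e_1$ on $a$, so $(u,a,b)$ rests at $(e_1,0,0)$. The second timer closes one step before the first, and the resulting imbalance moves $a$ to $e_2$. For $m=0$ we set $\tilde g_{\rm cycle}=g_{\rm cycle}$.

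\begin{lemma}[Every non-increasing schedule can be trapped]
\label{lem:timer}
There is an absolute constant $M$ with the following property. Given finitely many nonnegative non-increasing steps $h_t$, let $m$ count those above $\nu$. Then all gates of $\tilde g_{\rm cycle}$ have size $M$. Moreover, from some initial point whose outer and inner gaps are at most $30/\nu$, GDA on $\tilde g_{\rm cycle}$ satisfies $\norm{u_t}^2\ge\frac34$ for all $t$.
\end{lemma}

Finally, the substitution $f_{\rm cycle}(x,y)=\rho^{-1/2}\tilde g_{\rm cycle}(\sqrt\rho\,x,y)$ turns ratio one into ratio $\rho$. It keeps the smoothness bounded and divides the P{\L} constant by $\sqrt\rho$, which is affordable when $\sqrt\rho=O(\kappa)$.

\begin{theorem}[Low-ratio lower bound]
\label{thm:low}
There are absolute constants $c,c_{\rm low}>0$ with the following property. Let $\ell,\Delta>0$, $\sigma\ge0$, $T\ge1$ and $1\le\rho\le c_{\rm low}\kappa^2$. For every non-increasing schedule, some instance in $\Class(\ell,\kappa,\Delta,\sigma)$ with exact gradients, $d_x=2$ and $d_y\le6$ satisfies $\norm{\nabla\Phi(x_t)}^2\ge c\ell\Delta$ for all $0\le t<T$.
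\end{theorem}

This is the conclusion of \citet[Theorem~6.3]{ha}, except that we allow six inner variables where that theorem uses five.

\section{Conclusion}

The lower bound has a simple cause. An NC-P{\L} game can contain an arbitrary bounded potential that disappears only when an auxiliary inner variable converges, and noise, rotation or overshooting can prevent that convergence. We used monotonicity of the steps in two places: to compare all steps with the middle one, and to put the large steps first. Like the original proof, ours says nothing about nonmonotone schedules or time-varying ratios.

\section*{AI Use Statement}
An AI system produced the constructions, proofs and text of this paper. The proofs have not been checked by a proof assistant.

\section*{Reproducibility Statement}
Appendix~\ref{app:main} derives the three theorems from the five lemmas, and Appendices~\ref{app:gate}--\ref{app:low} prove the lemmas. No step relies on numerical computation.

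\appendix

\section{Proof of main result}
\label{app:main}

The constants $C(\cdot)$, $\nu$ and $M$ of Lemmas~\ref{lem:gate}, \ref{lem:cycle} and~\ref{lem:timer} do not depend on $\Lambda$. We may therefore set
\begin{equation}
\Lambda=\max\Bigl\{C(2),\ 1+C(M),\ \frac{30}\nu\Bigr\},\qquad
\kappa_0=C(2)\Lambda,\qquad
c_{\rm low}=\Bigl(\frac{\nu}{C(M)\Lambda}\Bigr)^2\le1 .
\label{eq:constants}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

If $\rho\le c_{\rm low}\kappa^2$, Theorem~\ref{thm:low} gives $\mathcal R_{T,\mathsf o}(\rho)\ge c\ell\Delta$. If $\rho>c_{\rm low}\kappa^2$, Theorem~\ref{thm:high} gives the right side of \eqref{eq:main}, with its constant multiplied by $c_{\rm low}$. Take the smaller constant and the infimum over $\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:high}}

Normalize as in \eqref{eq:normalization} and fix a schedule. Let $W$ be the supremum of $T^{-1}\sum_{t<T}\E\norm{\nabla\Phi(x_t)}^2$ over instances with $d_x=1$ and $d_y\le3$. Since $\kappa\ge\kappa_0$, Lemmas~\ref{lem:corridor} and~\ref{lem:freeze} both apply, and each covers at least half of the iterates. If $\eta=0$ or $\eta\ge2$, one of them gives $W\ge\frac18$. Otherwise they give, for an absolute constant $c>0$,
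\[
W\ge c\min\Bigl\{1,\max\Bigl\{\frac\rho{\eta T},\,\kappa^2\sigma^2\eta\Bigr\}\Bigr\}
\ge c\min\Bigl\{1,\max\Bigl\{\frac\rho{2T},\,\sqrt{\frac{\rho\kappa^2\sigma^2}{T}}\Bigr\}\Bigr\}.
\]
The last step uses $\eta<2$ and bounds a maximum below by a geometric mean. As $\ell\Delta=\Lambda^2$ is an absolute constant, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:low}}

Normalize as in \eqref{eq:normalization}. Apply Lemma~\ref{lem:timer} to the steps $h_t=\eta_t/\sqrt\rho$, and write $g=\tilde g_{\rm cycle}$. Lemma~\ref{lem:gate} applies to $g$ with $\lambda=\nu$. Define
\[
f_{\rm cycle}(x,y)=\rho^{-1/2}g(\sqrt\rho\,x,y)=\ip xa+\rho^{-1/2}g(0,y),
\]
and start at $(u_0/\sqrt\rho,y_0)$, where $(u_0,y_0)$ is the initial point from Lemma~\ref{lem:timer}.

The second expression shows that the gradient of $f_{\rm cycle}$ is Lipschitz with constant $1+C(M)\le\Lambda$. The first shows that the inner maximum is attained, that both initial gaps are at most $30/\nu\le\Lambda$, and that the inner P{\L} inequality holds with constant
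\[
\frac{\nu}{C(M)\sqrt\rho}\ge\frac{\nu}{C(M)\sqrt{c_{\rm low}}\,\kappa}=\frac\Lambda\kappa .
\]
So the instance, with exact gradients, lies in $\Class(\Lambda,\kappa,\Lambda,\sigma)$.

In the variable $u=\sqrt\rho\,x$, the updates \eqref{eq:sgda} for $f_{\rm cycle}$ are exactly GDA on $g$ with steps $h_t$. Also $\Phi(x)=\sqrt\rho\,\norm x^2/(2\nu)$. Hence $\norm{\nabla\Phi(x_t)}^2=\norm{u_t}^2/\nu^2\ge1=\ell\Delta/\Lambda^2$ for every $t$. \qed

\section{Preliminary lemma on gated games}
\label{app:gate}

\begin{proof}[Proof of Lemma~\ref{lem:gate}]
Consider one gate $q$, and put $w=b-\gamma a$.

\emph{Smoothness.} As a function of $w$, the term $d^2/2$ is half the squared distance to the ball of radius $D$. Its gradient is $w-\Pi(w)$, where $\Pi$ is the projection onto that ball, and is therefore $2$-Lipschitz. The function $\chi(d)=\chi(\norm w-D)$ vanishes for $\norm w\le\frac14$. Elsewhere the Hessian of $\norm w$ has norm at most $4$. So $\chi(d)$ is smooth, and its first two derivatives are bounded independently of $D$. By the product rule, $\nabla q$ is Lipschitz with a constant depending only on $M$. The same then holds for $\nabla g$.

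\emph{Outer objective.} Let $Q=\sum_iq_i\ge0$. Completing the square gives
\[
g(x,y)=\frac{\norm x^2}{2\lambda}-\frac{\norm{x-\lambda a}^2}{2\lambda}-Q .
\]
The last two terms vanish at $a=x/\lambda$, $b_i=\gamma_ia$. This proves attainment and \eqref{eq:gap}.

\emph{P{\L} inequality.} When $d=0$, both $q$ and $\nabla q$ vanish. When $d>0$,
\[
\nabla_bq=\bigl(Ld+\psi(a)\chi'(d)\bigr)\frac w{\norm w},\qquad
\nabla_aq=\chi(d)\nabla\psi(a)-\gamma\nabla_bq .
\]
Since $\psi\chi'\ge0$, we have $d\le M\norm{\nabla_bq}$. Also $\chi(d)\le\min\{4d,16d^2\}$. It follows that $q+\norm{\nabla_aq}^2\le K\norm{\nabla_bq}^2$ for some $K=K(M)\ge1$. The at most three gates have separate variables $b_i$, so
\[
Q+\norm{\nabla_aQ}^2\le3K\sum_i\norm{\nabla_{b_i}g}^2 .
\]
Finally, $x-\lambda a=\nabla_ag+\nabla_aQ$ and $\lambda\le1$. Therefore
\[
\Phi_g(x)-g(x,y)\le\frac{\norm{\nabla_ag}^2+\norm{\nabla_aQ}^2+Q}{\lambda}\le\frac{3K}\lambda\norm{\nabla_yg}^2 .
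\]
Take $C(M)$ to be the larger of $6K$ and the Lipschitz bound above.
\end{proof}

\section{Proofs for the high-ratio lower bound}
\label{app:high}

\subsection{Construction of \texorpdfstring{$f_{\rm corridor}$}{f corridor}}

\begin{proof}[Proof of Lemma~\ref{lem:corridor}]
Choose $\omega>0$ with $\omega^2=\min\{1,\rho/(\eta T)\}$. The game $\cos(\omega x)$ is $1$-smooth, its inner gap is identically zero, and its outer gap is at most $2$. So it is admissible from every initial point.

The phase $\theta_t=\omega x_t$ satisfies $\theta_{t+1}=\theta_t+(\eta_t\omega^2/\rho)\sin\theta_t$. The map $\theta_0\mapsto\theta_n$ is continuous and fixes $0$ and $\pi$, so some $\theta_0\in[0,\pi]$ gives $\theta_n=\pi/2$. Each later step changes $\theta$ by at most $\eta\omega^2/\rho\le1/T$. Thus, for $n\le t<T$, we have $|\theta_t-\pi/2|\le1$ and $|\Phi'(x_t)|\ge\omega\cos1\ge\omega/2$.
\end{proof}

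\subsection{Construction of \texorpdfstring{$f_{\rm freeze}$}{f freeze}}

\begin{proof}[Proof of Lemma~\ref{lem:freeze}]
Let $F=\lambda$ if $\eta\ge2$, and $F=\min\{\lambda,\sigma\sqrt{\eta/2}\}$ otherwise. The claim is that $|\Phi'(x_t)|\ge F/\lambda$, so we may assume $F>0$.

\emph{The instance.} We have $f_{\rm freeze}(x,y)=F^2g(x/F,y/F)$, where $g$ has a single gate of size $2$, given by $L=1$, $D=\gamma=0$ and $\psi(a)=1+\sin a$. This rescaling changes neither the smoothness constant nor the P{\L} constant. By Lemma~\ref{lem:gate}, $f_{\rm freeze}$ is $\Lambda$-smooth, has P{\L} constant $\lambda/C(2)=\Lambda/\kappa$, and has $\Phi(x)=x^2/(2\lambda)$.

Start at $(x_0,a_0,b_0)=(F,0,(F,0))$. Since $F\le\lambda\le1$, the outer gap is $F^2/(2\lambda)\le\frac12$ and the inner gap is $F^2/(2\lambda)+\frac32F^2\le2$. The oracle is exact in $x$ and $a$. In $b$ it adds $\sigma\xi Jb/\norm b$ when $b\ne0$, and nothing when $b=0$. Here $\xi$ is a uniform sign and $J$ is the rotation by a right angle. This oracle is measurable and unbiased, and its variance is at most $\sigma^2$.

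\emph{The trajectory.} We show by induction that $x_t=F$, $a_t=0$ and $\norm{b_t}\ge F$ for all $t\le n$. At any such state,
\[
\partial_xf_{\rm freeze}=0,\qquad \partial_af_{\rm freeze}=F-F\cos0=0,\qquad \nabla_bf_{\rm freeze}=-b_t .
\]
So $x$ and $a$ do not move, the two update orders agree, and
\[
b_{t+1}=(1-\eta_t)b_t\pm\eta_t\sigma Jb_t/\norm{b_t}.
\]
The two summands are orthogonal, which gives \eqref{eq:pythagoras}. For $t<n$ we have $\eta_t\ge\eta$. If $\eta\ge2$, then $(1-\eta_t)^2\ge1$ and so $\norm{b_{t+1}}\ge F$. Otherwise $\eta_t\sigma^2\ge2F^2$, and
\[
\norm{b_{t+1}}^2\ge(1-\eta_t)^2F^2+2\eta_tF^2\ge F^2 .
\]
This completes the induction. Hence $\Phi'(x_t)=F/\lambda$ for all $t\le n$.
\end{proof}

\section{Proofs for the low-ratio lower bound}
\label{app:low}

\subsection{Construction of \texorpdfstring{$g_{\rm cycle}$}{g cycle}}

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
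We measure how far $(u,a)$ is from an orthonormal pair by
\[
z=(v,p,w):=\bigl(\norm u^2-1,\ \ip ua,\ \norm a^2-1\bigr).
\]
Define a linear map and a quadratic form by
\[
Bz=(-2p,\ v-w,\ 2p-2w),\qquad V(z)=4v^2+9p^2+2w^2-2vp-4pw-vw .
\]
Then $\nabla V(z)=(8v-2p-w,\ 18p-2v-4w,\ 4w-4p-v)$, and expanding gives
\begin{align*}
V(z)&=\norm z^2+(w-2p-\tfrac12v)^2+(2p-v)^2+\tfrac74v^2,\\
\ip{\nabla V(z)}{Bz}&=-2v^2-4p^2-4w^2 .
\end{align*}
Bounding each cross term of $V$ by squares gives $V(z)\le12\norm z^2$. Hence
\begin{equation}
\norm z^2\le V(z),\qquad \ip{\nabla V(z)}{Bz}\le-V(z)/6 .
\label{eq:lyapunov}
\end{equation}

Let $\nu=r^2$, where $r\in(0,\frac14]$ is chosen below. We claim that every step $h\in[0,\nu]$ preserves the two conditions
\begin{equation}
V(z)\le r^2,\qquad \norm{b+\nu u}\le2\nu .
\label{eq:invariant}
\end{equation}
They hold at $(e_1,e_2,0)$, where $z=0$. They also imply $\norm z\le r\le\frac14$, and so $\norm u^2\ge\frac34$. The claim therefore proves the lemma.

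\emph{The update.} Assume \eqref{eq:invariant}. Then $\norm u$ and $\norm a$ lie in $(\frac34,2)$, and $\norm b\le4\nu\le\frac14$. So $\norm{b-a}>\frac12$, the gate is open, and one step gives
\[
u^+=u-ha,\qquad b^+=b+h\nu(a-b),\qquad a^+=a+h(u-wa+\zeta),
\]
where $\zeta=(u'-u)-\nu(2a-b)$. Here $u'$ is $u$ or $u^+$, according to the update order. In either case $\norm\zeta\le7\nu$.

\emph{The second condition.} In $b^++\nu u^+$ the terms containing $a$ cancel, which leaves
\[
b^++\nu u^+=(1-h\nu)(b+\nu u)+h\nu\,(\nu u).
\]
This is a convex combination of two vectors of norm at most $2\nu$.

\emph{The first condition.} All implied constants below are absolute; in particular, they do not depend on $r$. Taking inner products of the updates gives
\begin{align*}
v^+&=v-2hp+O(h^2),\\
p^+&=p+h\bigl(v-w-wp+\ip u\zeta\bigr)+O(h^2),\\
w^+&=w+2h\bigl(p-w-w^2+\ip a\zeta\bigr)+O(h^2).
\end{align*}
Each of $|wp|$, $w^2$, $\norm\zeta$ and $h$ is $O(r^2)$, so $z^+=z+hBz+O(hr^2)$. In particular $z^+-z=O(hr)$. Since $V$ is quadratic and $\nabla V(z)=O(r)$, \eqref{eq:lyapunov} yields
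\[
V(z^+)=V(z)+\ip{\nabla V(z)}{z^+-z}+V(z^+-z)\le\Bigl(1-\frac h6\Bigr)V(z)+C_0hr^3
\]
for an absolute constant $C_0>0$. With $r=\min\{\frac14,\frac1{6C_0}\}$, the right side is at most $r^2$.
\end{proof}

\subsection{Construction of \texorpdfstring{$\tilde g_{\rm cycle}$}{the modified game}}

\begin{proof}[Proof of Lemma~\ref{lem:timer}]
The gate in $g_{\rm cycle}$ is fixed once $\nu$ is. The timers have $L=3/\nu$ and $\norm k,\norm{k'}\le1+1/\nu$. So one absolute constant $M$ bounds the sizes of all gates. We always take $u_0=e_1$, and by \eqref{eq:gap} the outer gap is $1/(2\nu)$.

If $m=0$, start at $(e_1,e_2,0)$. The inner gap is $1/(2\nu)+\nu$, and Lemma~\ref{lem:cycle} applies directly. Now let $m\ge1$.

\emph{Setting a timer.} Fix $j\in\{m-1,m\}$. We find an initial value for which a timer is open at all times $t<j$ and closed at all times $t\ge j$. Put $N_t=Lh_t$, so that $3<N_t\le N_0=2D$ for $t<m$. Define, backwards in time,
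\[
d_j=0,\qquad d_t=\frac{d_{t+1}+N_0}{N_t-1}\quad(0\le t<j).
\]
Backward induction gives $1\le d_t\le N_0$ for all $t<j$. Consequently $d_0\le2N_0/(N_0-1)\le3$.

Start the timer at $s_0=D+d_0$. If $t<j$ and $s_t=(-1)^t(D+d_t)$, then the timer is open. Whatever the other variables are, its update is
\[
s_{t+1}=(-1)^t(D+d_t-N_td_t)=(-1)^{t+1}(D+d_{t+1}).
\]
So $|s_j|=D$. The timer is then closed, its gradient vanishes, and it never moves again.

\emph{The trajectory.} Set the timer $\tau_k$ to close at time $m$ and the timer $\tau_{k'}$ to close at time $m-1$. Start at $(u,a,b)=(e_1,0,0)$. By \eqref{eq:gap}, the inner gap is at most $1/(2\nu)+2(9L/2+1)\le30/\nu$.

At $(u,a,b)=(e_1,0,0)$, the gate of $g_{\rm cycle}$ is closed and the gradients in $u$ and $b$ vanish. In particular, the two update orders agree. The gradient in $a$ at time $t$ is
\[
e_1-k-k'=0\quad\text{if }t<m-1,\qquad\qquad e_1-k=\frac{e_2}{h_{m-1}}\quad\text{if }t=m-1 .
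\]
Hence $u_t=e_1$ for all $t\le m$, and $(u_m,a_m,b_m)=(e_1,e_2,0)$. From time $m$ on, both timers are closed and all steps are at most $\nu$. So $(u,a,b)$ follows GDA on $g_{\rm cycle}$, and Lemma~\ref{lem:cycle} gives $\norm{u_t}^2\ge\frac34$ for all $t\ge m$.
\end{proof}

\end{document}
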